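\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\deep}{\mathrm{deep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Nonlinear Implicit Diffusion on All Undirected Graphs:\\ Stability, Uniqueness, and the Necessity of Metrics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
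\maketitle

\begin{abstract}
Implicit graph diffusion layers are made well-posed through contraction, convexity, or monotonicity. These conditions are sufficient, and they do not say which well-posed layers they exclude. We prove converse theorems for layers whose message is a continuous odd function $\Psi:\R^d\to\R^d$ of the difference of two node states, and which must work on every finite weighted undirected graph at every diffusion strength. Such a layer has a graph-independent $\ell^2$ Lipschitz constant if and only if $\Psi=\chi^{-1}\phi$, where $\phi$ is monotone and the matrix $\chi$ satisfies $\chi+\chi^\top\succ0$. Stacks with layer-dependent edge weights have a depth-independent constant if and only if $\chi$ can be chosen symmetric. We determine both constants exactly. If no linear combination of the channels of $\Psi$ is linear, a graph-independent node-wise constant exists if and only if, in some basis, $\phi$ acts channel by channel and $\chi$ is strictly diagonally dominant. Uniqueness of equilibria alone forces a block-triangular, semidefinite version of the factorization. For $\Psi(u)=W_2\tanh(W_1u)$ with $d\ge2$ and at least $d+2$ hidden units in general position, it follows that almost every $W_2$ gives multiple equilibria on some graph. Yet for each $n$, an open set of $W_2$ gives unique equilibria on all graphs with at most $n$ nodes. The main tool is that any finite family of symmetric positive definite matrices is the restriction of a family of graph Laplacians to a common invariant subspace.
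\end{abstract}

\section{Introduction}

An implicit graph neural network (GNN) defines its node representations as the solution of a fixed-point equation \citep{gu}. In a \emph{diffusion} layer this equation is $Z=X-\frac1\mu\Delta(Z)$, where $X$ contains the input features, $\Delta$ is a Laplacian-type operator, and small $\mu$ lets information travel far. \citet{fu} build $\Delta$ from a learned metric on vertices and a learned metric on edges. They show that their model, DIGNN, converges to a unique equilibrium when $\mu$ exceeds the largest eigenvalue of $\Delta$. Their operator is linear in $Z$, and they identify this as a main limitation of the theory.

For a nonlinear layer, the first question is which message functions may be used at all. A layer is trained on some graphs and run on others, so one wants a guarantee that depends on neither the graph nor $\mu$. Existing designs obtain their guarantees by tying weights \citep{chen}, imposing monotonicity \citep{baker}, or minimizing a convex energy \citep{solodova}. On any one system such conditions can be far from necessary, since an invertible map need not be monotone. One might therefore expect a much larger class of well-posed diffusion layers to exist.

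We show that it does not, for messages that are continuous odd functions of the difference of two node states. If such a layer is uniformly stable over all weighted undirected graphs, its message factors as $\chi^{-1}\phi$. Here $\chi$ is a matrix-valued vertex metric, and the monotone map $\phi$ is a nonlinear edge metric. The form that \citet{fu} adopt as a design principle is thus forced, once scalars are replaced by matrices and monotone maps.

The reason is that large graphs can imitate arbitrary linear couplings. A graph Laplacian has nonpositive off-diagonal entries, but this sign constraint disappears on suitable invariant subspaces, simultaneously for any finite number of Laplacians. This lets us turn a convex-duality obstruction to the factorization into a finite graph on which the nonlinear layer fails.

For this class of layers, with all weighted undirected graphs and all $\mu>0$ allowed, our results are as follows.
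\begin{itemize}
\item We characterize the layers with a graph-independent $\ell^2$ Lipschitz constant and compute the constant exactly. Stability in any $\ell^p$ norm implies the same factorization (Theorem~\ref{thm:stab}).
\item We show that uniqueness of equilibria, with no quantitative hypothesis, forces a block-triangular factorization. The strict form of this condition is sufficient (Theorem~\ref{thm:uniq}).
\item We show that stacks with layer-dependent edge weights are stable at all depths exactly when the vertex metric can be taken to be an inner product (Theorem~\ref{thm:deep}). For messages with no linear channel, we also characterize node-wise stability (Theorem~\ref{thm:node}).
\item For one-hidden-layer $\tanh$ messages with non-parallel hidden units, we show that stability requires weight tying up to a metric. Non-uniqueness can first appear beyond any prescribed graph size (Corollary~\ref{cor:tie}).
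\end{itemize}
Complete proofs are given in the Appendix.

\section{Related Work}

\textbf{Well-posedness of implicit networks.}
Sufficient conditions for implicit GNNs come from Perron--Frobenius theory \citep{gu}, spectral bounds \citep{fu}, monotone operators \citep{winston,baker}, and convex energies \citep{solodova}. Nonlinear diffusion with tied weights is used by \citet{eliasof} and \citet{chen}. For general networks, \citet{jafarpour} use non-Euclidean contraction, and \citet{fazlyab} and \citet{revay} bound Lipschitz constants by semidefinite programming. Subhomogeneous models \citep{sittoni,bourgerie} rely on a positive node-wise activation and lie outside the class studied here. We know of no earlier converse for multichannel diffusion layers over all graphs.

\textbf{Nonlinear circuits and robust control.}
The sufficiency parts of our theorems are classical in substance. They use Tellegen's identity as in the monotone networks of \citet{duffin} and \citet{minty}, or a maximum principle. For a fixed circuit, \citet{sandberg} characterize unique solvability through principal minors. Quadratic certificates are known to be exact when the uncertainty ranges over time-varying operators \citep{megretski,meinsma} or over matrices of all sizes \citep{helton}. Our separation arguments follow this line of work. What is new is that finite graphs, built only from the given nonlinear messages, are already as rich as those classes of operators.

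\textbf{Other ingredients.}
A single symmetric diagonally dominant matrix with nonnegative diagonal is a restriction of a graph Laplacian \citep{gremban}. Lemma~\ref{lem:dil} treats arbitrary positive definite matrices, several at once. The proof of Theorem~\ref{thm:node} builds an extremal norm in the spirit of \citet{barabanov}, and uses the left-eigenvector argument for invariant regions of \citet{chueh}.

\section{Preliminaries and Background}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The relations $\succ$ and $\succeq$ apply to symmetric matrices only. A square matrix $\chi$, not necessarily symmetric, is \emph{positive} if $\chi+\chi^\top\succ0$. A map $\phi$ is \emph{monotone} if $\ip{u-u'}{\phi(u)-\phi(u')}\ge0$ for all $u,u'$, and \emph{strictly monotone} if equality forces $u=u'$. A state is a tuple $Z=(z_1,\dots,z_n)$ of vectors in $\R^d$, and a $d\times d$ matrix acts on it node by node. A minimum over the empty set is $\infty$.

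\subsection{Nonlinear graph Laplacians}

A \emph{flux} is a continuous map $\Psi:\R^d\to\R^d$ with $\Psi(-u)=-\Psi(u)$. Oddness says that what leaves one end of an edge arrives at the other. Throughout, $\cF$ is a nonempty family of fluxes. The main case is $\cF=\{\Psi\}$, and larger families model edge types.

\begin{definition}[Network and Layer]
A \emph{network} on $n$ nodes consists of vertex weights $m_i>0$, edge weights $A_{ij}=A_{ji}\ge0$, and fluxes $\Psi_{ij}=\Psi_{ji}\in\cF$. For $\mu>0$, its \emph{implicit diffusion layer} is
\begin{equation}\label{eq:layer}
Z=X-\frac1\mu\Delta(Z),\qquad \Delta(Z)_i=\frac1{m_i}\sum_jA_{ij}\Psi_{ij}(z_i-z_j).
\end{equation}
\end{definition}

The DIGNN layer is the case $\Psi(u)=u$, with weights computed before the equation is solved. Up to degree normalization, the layer of \citet{chen} has $\Psi(u)=W^\top\sigma(Wu)$ for an odd activation $\sigma$. Since $\mu$ can be absorbed into $A$, a statement about all networks is also a statement about all $\mu$.

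We use the norms $\|V\|_p=(\sum_im_i|v_i|^p/\sum_im_i)^{1/p}$ and $\|V\|_\infty=\max_i|v_i|$.

\begin{definition}[Worst-Case Constants]
For $1\le p\le\infty$, $\Lip_p(\cF)$ is the least $C\le\infty$ such that $\|Z-Z'\|_p\le C\|X-X'\|_p$ whenever $(X,Z)$ and $(X',Z')$ solve \eqref{eq:layer} for the same network and the same $\mu$.

A \emph{stack} is a finite sequence of layers with common nodes and vertex weights, in which each output is the next input. The edge weights, the fluxes from $\cF$, and $\mu$ may vary between layers. We write $\Lip_{\deep}(\cF)$ for the least $C$ such that the same inequality, with $p=2$, holds between the inputs and outputs of every stack.
\end{definition}

The network with one node shows that all these constants are at least $1$.

\subsection{Vertex and edge metrics}

\begin{definition}[Metric Cone]
$\cM(\cF)=\{\chi\in\R^{d\times d}:\ \chi\Psi\text{ is monotone for every }\Psi\in\cF\}$.
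\end{definition}

This is a closed convex cone whose definition involves no graph. If $\chi\in\cM(\cF)$ is invertible, then each flux is $\Psi=\chi^{-1}\phi$ with $\phi$ monotone. We call $\chi$ a vertex metric and $\phi$ an edge metric.

Take two solutions of \eqref{eq:layer}, and put $V=Z-Z'$ and $Y=X-X'$. Grouping terms by edges and using oddness gives, for $\chi\in\cM(\cF)$,
\begin{equation}\label{eq:tel}
\sum_im_i\ip{v_i}{\chi(y_i-v_i)}=\frac1\mu\sum_{i<j}A_{ij}\ip{v_i-v_j}{\chi\Psi_{ij}(z_i-z_j)-\chi\Psi_{ij}(z_i'-z_j')}\ge0 .
\end{equation}

\section{Nonlinear Implicit Graph Diffusions: Stability and Uniqueness}\label{sec:main}

\subsection{Graph Laplacians contain all positive definite matrices}

The following lemma is the source of our converse results.

\begin{lemma}[Joint Dilation]\label{lem:dil}
Let $S_1,\dots,S_r\succ0$ be $d\times d$ matrices. There exist points $p_1,\dots,p_n\in\R^d$ with
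\[
\sum_ip_i=0,\qquad \frac1n\sum_ip_ip_i^\top=I,\qquad |p_i|\le2\sqrt d,
\]
and weights $c^k_{ij}=c^k_{ji}>0$ such that
\[
\sum_jc^k_{ij}(p_i-p_j)=S_kp_i\qquad\text{for all }i\text{ and }k.
\]
\end{lemma}

The $d$ coordinate functions of the points therefore span a subspace that is invariant under all $r$ graph Laplacians. On it, the Laplacians act as $S_1,\dots,S_r$, which need not commute.

\subsection{Stability analysis}

\begin{theorem}[Exact Stability Constant]\label{thm:stab}
For every family $\cF$ of fluxes,
\begin{equation}\label{eq:lmi}
\Lip_2(\cF)=\min\bigl\{C>0:\ \chi+\chi^\top\succeq I+C^{-2}\chi\chi^\top\text{ for some }\chi\in\cM(\cF)\bigr\}.
\end{equation}
In particular, $\Lip_2(\cF)<\infty$ if and only if $\cM(\cF)$ contains a positive matrix. In that case \eqref{eq:layer} has exactly one solution for every network, $\mu$, and $X$. Moreover, $\Lip_2(\cF)\le4d\,\Lip_p(\cF)$ for every $1\le p\le\infty$.
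\end{theorem}

The last inequality shows that passing to $\ell^1$ or $\ell^\infty$ cannot certify any additional layer.

\begin{remark}[Computing the constant]
Suppose that $\Psi$ is piecewise linear with Jacobians $J_1,\dots,J_r$. Then $\Lip_2^2$ is the least $t$ for which some $\chi$ satisfies
\[
\chi J_k+J_k^\top\chi^\top\succeq0\quad(1\le k\le r),\qquad
\begin{pmatrix}\chi+\chi^\top-I&\chi\\ \chi^\top&tI\end{pmatrix}\succeq0 .
\]
The worst case over all graphs and inputs is thus a semidefinite program in $d^2+1$ variables.
\end{remark}

\subsection{Uniqueness analysis}

We say that $\cF$ \emph{has unique equilibria} if \eqref{eq:layer} has at most one solution for every network, $\mu$, and $X$. This asks for no uniformity, but it forces nearly the same structure. A change of basis $u\mapsto Pu$ replaces $\Psi$ by $P\Psi(P^{-1}\cdot)$.

\begin{theorem}[Uniqueness Forces Metrics]\label{thm:uniq}
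Suppose that $\cF$ has unique equilibria, even if only on networks with unit vertex weights. Then, in some basis, the channels split into blocks $u=(u^1,\dots,u^s)$ such that the $b$-th block of every $\Psi\in\cF$ has the form
\begin{equation}\label{eq:casc}
\Psi^b(u)=\chi_b^{-1}\,\phi^b_\Psi(u^1,\dots,u^b).
\end{equation}
Here $\chi_b$ is invertible and independent of $\Psi$, $\chi_b+\chi_b^\top\succeq0$, and $\phi_\Psi^b$ is monotone in $u^b$. In particular, $\cM(\cF)\ne\{0\}$.

Conversely, suppose that $\cF$ has this form and that, for each $b$, either $\chi_b$ is positive or every $\phi^b_\Psi$ is strictly monotone in $u^b$. Then $\cF$ has unique equilibria.
\end{theorem}

The necessary and the sufficient condition differ only in strictness. Replacing each $\chi_b$ by $\chi_b+\varepsilon I$ turns the first into the second.

\subsection{Stability in depth and at every node}

\begin{theorem}[Depth Forces a Hilbert Metric]\label{thm:deep}
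For every family $\cF$ of fluxes,
\[
\Lip_{\deep}(\cF)=\min\bigl\{C>0:\ I\preceq\chi\preceq C^2I\text{ for some symmetric }\chi\in\cM(\cF)\bigr\}.
\]
\end{theorem}

\begin{remark}[Nonsymmetric metrics give more layers]
Let $\Psi$ be the rotation of $\R^2$ by $\theta\in(\pi/2,\pi)$. Diagonalizing the scalar Laplacian gives $\Lip_2=\sup_{\lambda\ge0}|1+\lambda e^{\mathrm i\theta}|^{-1}=1/\sin\theta$. The layer amplifies a band of graph frequencies, so repeating it gives $\Lip_{\deep}=\infty$.
\end{remark}

Robustness of the prediction at each single node is measured by $\Lip_\infty$. We characterize it for fluxes that are nonlinear in every output direction.

\begin{assumption}[No linear channel]\label{as:nl}
There is no $q\ne0$ such that $u\mapsto\ip q{\Psi(u)}$ is linear for every $\Psi\in\cF$.
\end{assumption}

\begin{theorem}[Node-Wise Stability]\label{thm:node}
Under Assumption~\ref{as:nl}, $\Lip_\infty(\cF)<\infty$ if and only if, in some basis, there is a matrix $\chi$ such that for every channel $c$:
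\begin{enumerate}
\item $\chi_{cc}>\sum_{c'\ne c}|\chi_{cc'}|$;
\item for every $\Psi\in\cF$, $(\chi\Psi(u))_c$ is a nondecreasing function of $u_c$ alone.
\end{enumerate}
\end{theorem}

\section{Consequences for Implicit Graph Neural Networks}\label{sec:cons}

\subsection{Convergence at every diffusion strength}

The metric supplied by Theorem~\ref{thm:stab} also serves as a preconditioner. Every stable layer with Lipschitz fluxes can therefore be evaluated by message passing, with no lower bound on $\mu$.

\begin{corollary}[Stability Implies a Convergent Solver]\label{cor:conv}
Suppose that $\Lip_2(\cF)<\infty$ and that every flux in $\cF$ is $\kappa$-Lipschitz. Take a positive $\chi\in\cM(\cF)$ and let $\alpha$ be the least eigenvalue of $(\chi+\chi^\top)/2$. Given a network, let $\lambda_{\max}$ be the largest eigenvalue of the scalar Laplacian with its weights, and put $\beta=\|\chi\|(1+\kappa\lambda_{\max}/\mu)$. Then the iteration
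\[
Z^{(t+1)}=Z^{(t)}-\frac{\alpha}{\beta^2}\,\chi\Bigl(Z^{(t)}-X+\frac1\mu\Delta(Z^{(t)})\Bigr)
\]
converges to the equilibrium $Z^\star$, with $\|Z^{(t)}-Z^\star\|_2\le(1-\alpha^2/\beta^2)^{t/2}\|Z^{(0)}-Z^\star\|_2$.
\end{corollary}

\subsection{Weight tying}

\begin{corollary}[Untied Messages]\label{cor:tie}
Let $d\ge2$ and $\cF=\{\Psi\}$ with $\Psi(u)=W_2\tanh(W_1u)$. Assume that the rows of $W_1\in\R^{h\times d}$ are nonzero and pairwise non-parallel.
\begin{enumerate}
\item $\Lip_2(\cF)<\infty$ if and only if $W_2=\chi^{-1}W_1^\top\Lambda$ for a positive matrix $\chi$ and a nonnegative diagonal matrix $\Lambda$. Also, $\Lip_{\deep}(\cF)<\infty$ if and only if this holds with $\chi$ symmetric.
\item Suppose that $h\ge d+2$ and that any $d$ rows of $W_1$ are linearly independent. Then for Lebesgue-almost every $W_2$, there are a network with unit vertex weights and an input for which the layer has two distinct equilibria.
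\item For every $n$ there is a neighborhood of $W_1^\top$ such that, for each $W_2$ in it, the layer has exactly one equilibrium for every $\mu$, every $X$, and every network with at most $n$ nodes.
\end{enumerate}
\end{corollary}

By parts 2 and 3, no test on graphs of bounded size can replace the conditions of Section~\ref{sec:main}.

\subsection{The diffusivity of DIGNN}

\citet{fu} use the diffusivity $\tanh((|\Theta(x_i-x_j)|+\epsilon)^{-1})$, evaluated on the inputs. Our results describe what happens when it is evaluated on the equilibrium instead.

\begin{corollary}[State-Dependent Diffusivity]\label{cor:dignn}
Let $\cF=\{\Psi\}$ with $\Psi(u)=\tanh((|\Theta u|+\epsilon)^{-1})\,u$, where $\Theta$ is invertible and $\epsilon>0$. The layer has exactly one equilibrium for every network and every $\mu>0$, and $\Lip_{\deep}(\cF)\le\|\Theta\|\|\Theta^{-1}\|$. However, $\Lip_\infty(\cF)=\infty$ if $d\ge2$.
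\end{corollary}

\section{Conclusion}

For diffusion layers with continuous odd fluxes, stability on all weighted undirected graphs is equivalent to a factorization into a vertex metric and an edge metric. Stability in depth makes the vertex metric symmetric. In the absence of linear channels, node-wise stability makes the edge metric act channel by channel.

\textbf{Limitations.}
The converse results range over all diffusion strengths. With normalized weights and large $\mu$, every Lipschitz flux gives a contraction. Our constants measure sensitivity to $X$ with the graph weights held fixed. We do not treat directed graphs, node-wise activations inside the fixed-point equation, or messages that depend on more than $z_i-z_j$. Finally, Theorem~\ref{thm:uniq} does not decide the boundary cases in which neither strictness condition holds.

\begin{thebibliography}{99}\small
\bibitem[Baker et al.(2023)]{baker} J. Baker, Q. Wang, C. Hauck, and B. Wang. Implicit graph neural networks: A monotone operator viewpoint. \emph{ICML}, 2023.
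\bibitem[Barabanov(1988)]{barabanov} N. E. Barabanov. Lyapunov indicator of discrete inclusions, I. \emph{Autom. Remote Control}, 49, 1988.
\bibitem[Bourgerie et al.(2026)]{bourgerie} R. Bourgerie, \v{S}. Girdzijauskas, and V. Fodor. Fixed points without fixed diffusion: Implicit neural sheaves for convergent test-time computation. arXiv:2609.30277, 2026.
\bibitem[Chen et al.(2022)]{chen} Q. Chen, Y. Wang, Y. Wang, J. Yang, and Z. Lin. Optimization-induced graph implicit nonlinear diffusion. \emph{ICML}, 2022.
\bibitem[Chueh et al.(1977)]{chueh} K. N. Chueh, C. C. Conley, and J. A. Smoller. Positively invariant regions for systems of nonlinear diffusion equations. \emph{Indiana Univ. Math. J.}, 26, 1977.
\bibitem[Duffin(1947)]{duffin} R. J. Duffin. Nonlinear networks IIa. \emph{Bull. Amer. Math. Soc.}, 53, 1947.
\bibitem[Eliasof et al.(2021)]{eliasof} M. Eliasof, E. Haber, and E. Treister. PDE-GCN: Novel architectures for graph neural networks motivated by partial differential equations. \emph{NeurIPS}, 2021.
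\bibitem[Fazlyab et al.(2019)]{fazlyab} M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. \emph{NeurIPS}, 2019.
\bibitem[Fu et al.(2023)]{fu} G. Fu, M. H. Dupty, Y. Dong, and W. S. Lee. Implicit graph neural diffusion networks: Convergence, generalization, and over-smoothing. arXiv:2308.03306, 2023.
\bibitem[Gremban(1996)]{gremban} K. D. Gremban. \emph{Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems}. PhD thesis, Carnegie Mellon University, 1996.
\bibitem[Gu et al.(2020)]{gu} F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. \emph{NeurIPS}, 2020.
\bibitem[Helton et al.(2021)]{helton} J. W. Helton, I. Klep, S. McCullough, and J. Vol\v{c}i\v{c}. Noncommutative polynomials describing convex sets. \emph{Found. Comput. Math.}, 21, 2021.
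\bibitem[Jafarpour et al.(2021)]{jafarpour} S. Jafarpour, A. Davydov, A. V. Proskurnikov, and F. Bullo. Robust implicit networks via non-Euclidean contractions. \emph{NeurIPS}, 2021.
\bibitem[Leopardi(2009)]{leopardi} P. Leopardi. Diameter bounds for equal area partitions of the unit sphere. \emph{Electron. Trans. Numer. Anal.}, 35, 2009.
\bibitem[Megretski and Treil(1993)]{megretski} A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control}, 3, 1993.
\bibitem[Meinsma et al.(2000)]{meinsma} G. Meinsma, T. Iwasaki, and M. Fu. When is $(D,G)$-scaling both necessary and sufficient. \emph{IEEE Trans. Automat. Control}, 45, 2000.
\bibitem[Minty(1960)]{minty} G. J. Minty. Monotone networks. \emph{Proc. Roy. Soc. London A}, 257, 1960.
\bibitem[Revay et al.(2020)]{revay} M. Revay, R. Wang, and I. R. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.
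\bibitem[Rockafellar(1970)]{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Sandberg and Willson(1969)]{sandberg} I. W. Sandberg and A. N. Willson. Some theorems on properties of DC equations of nonlinear networks. \emph{Bell System Tech. J.}, 48, 1969.
\bibitem[Sittoni and Tudisco(2024)]{sittoni} P. Sittoni and F. Tudisco. Subhomogeneous deep equilibrium models. \emph{ICML}, 2024.
\bibitem[Solodova et al.(2025)]{solodova} O. Solodova, N. Richardson, D. Oktay, and R. P. Adams. Graph neural networks gone hogwild. \emph{ICLR}, 2025.
\bibitem[Winston and Kolter(2020)]{winston} E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Theorems and Proofs}

We use three standard facts in finite dimension.
\begin{itemize}
\item[(F1)] If two nonempty convex sets are disjoint and closed under positive scaling, some nonzero linear functional is $\le0$ on the first and $\ge0$ on the second.
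\item[(F2)] A continuous strongly monotone map of a Euclidean space to itself is a bijection (Minty--Browder).
\item[(F3)] A compact convex set with nonempty interior is the intersection of its supporting half-spaces at \emph{regular} boundary points, meaning those with a unique supporting hyperplane \citep[Theorem 18.8]{rock}.
\end{itemize}
All lower-bound constructions have $\mu=1$.

\subsection{Proof of Lemma~\ref{lem:dil}}

For $d=1$, take the points $\pm1$ and $c^k_{ij}=S_k/2$. Now let $d\ge2$, and let $x$ be uniform on the sphere of radius $\sqrt d$, so that $\mathbb Ex=0$ and $\mathbb Exx^\top=I$. Partition the sphere into $n$ cells $D_i$ of equal measure whose largest diameter tends to $0$ as $n\to\infty$ \citep{leopardi}. Choose a point in each cell, then center and whiten these points. The resulting $p_i$ have mean $0$ and covariance $I$, and $\max_i\sup_{x\in D_i}|p_i-x|\to0$. In particular $|p_i|\le2\sqrt d$ for large $n$.

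The points do not depend on the matrices. It therefore suffices to construct weights for one matrix $S\succ0$ and all large $n$. Fix $\tau>0$ with $S\succeq\tau I$. By the spectral theorem,
\[
S-\tau I=\sum_{l=1}^da_l(I-R_l),
\]
where $a_l\ge0$ and the $R_l$ are orthogonal reflections. Put
\[
\tilde c_{ij}=n\sum_la_l\,\mathbb P(x\in D_i,\ R_lx\in D_j).
\]
These weights are nonnegative. They are symmetric because each $R_l$ is a measure-preserving involution. If $x\in D_i$ and $R_lx\in D_j$, then $p_j=R_lp_i+o(1)$ uniformly. Hence the residuals
\[
r_i=\sum_j\tilde c_{ij}(p_i-p_j)-(S-\tau I)p_i
\]
satisfy $\max_i|r_i|\to0$. Symmetry of $\tilde c$ gives $\sum_ir_i=0$, and it shows that
\[
G:=\frac1n\sum_ir_ip_i^\top=\frac1{2n}\sum_{i,j}\tilde c_{ij}(p_i-p_j)(p_i-p_j)^\top-(S-\tau I)
\]
is symmetric.

We now cancel the residuals. Define $g_{ij}=\ip{r_i}{p_j}+\ip{p_i}{r_j}-\ip{p_i}{Gp_j}$. Then $g_{ij}=g_{ji}$, $\max_{i,j}|g_{ij}|\to0$, and
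\[
\sum_jg_{ij}=0,\qquad \frac1n\sum_jg_{ij}p_j=r_i+Gp_i-Gp_i=r_i .
\]
For large $n$ the weights $c_{ij}=\tilde c_{ij}+(\tau+g_{ij})/n$ are positive, and
\[
\sum_jc_{ij}(p_i-p_j)=(S-\tau I)p_i+r_i+\tau p_i-r_i=Sp_i .
\]
This proves the lemma. \qed

\subsection{From Jacobians to nonlinear networks}

A \emph{mollified flux} is a convolution $\hat\Psi=\Psi*\rho$, where $\Psi\in\cF$ and $\rho$ is a smooth, even, compactly supported probability density. It is smooth and odd. Let $\cJ$ be the set of all Jacobians $D\hat\Psi(u)$ of all mollified fluxes. Let $\cK$ be the convex cone generated by $\cJ$, and let $\cK^\circ$ be its relative interior. The set $\cK^\circ$ is nonempty, dense in $\cK$, and closed under sums and positive scaling. Define the convex cone
\[
\cC=\Bigl\{\sum_{k=1}^rJ_kS_k:\ r\ge1,\ J_k\in\cK^\circ,\ S_k\succ0\Bigr\}.
\]
Monotonicity is preserved by mollification and by pointwise limits. Therefore
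\begin{equation}\label{eq:dual}
\chi\in\cM(\cF)\iff\ip\eta{\chi J\eta}\ge0\ \text{ for all }J\in\cJ,\ \eta\in\R^d
\iff\tr(\chi M)\ge0\ \text{ for all }M\in\cC .
\end{equation}

A \emph{linear network} is an operator
\[
(LV)_i=\frac1{m_i}\sum_jJ_{ij}(v_i-v_j),\qquad m_i>0,\quad J_{ij}=J_{ji}\in\cK^\circ\cup\{0\}.
\]
The next lemma reproduces a linear network exactly as a difference of two states of a nonlinear one. States on $\{1,\dots,n\}$ are extended to $\{1,\dots,n\}\times\Omega$ by ignoring the second coordinate. Giving $(i,\omega)$ the weight $m_i$ preserves all the norms $\|\cdot\|_p$.

\begin{lemma}[Lifting]\label{lem:lift}
Let $L_t$ be finitely many linear networks with common nodes and vertex weights, and let $V_t$ be states. There is $\varepsilon>0$ with the following property. For every integer $K\ge2$, there are a finite set $\Omega$, networks $\Delta_t$ on $\{1,\dots,n\}\times\Omega$ with vertex weights $m_i$, and states $\bar Z$ and $E_t$ such that
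\[
\Delta_t(\bar Z\pm\varepsilon V_t)=E_t\pm\varepsilon L_tV_t\qquad\text{for all }t.
\]
Moreover, $\|E_t\|_2\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: secants.} Fix $J\in\cK^\circ$ and $\eta\in\R^d$. We claim that for all small $\varepsilon>0$, the vector $J\eta$ is a finite sum of terms
\begin{equation}\label{eq:sec}
c\,\frac{\Psi(u+\varepsilon\eta)-\Psi(u-\varepsilon\eta)}{2\varepsilon},\qquad c>0,\ \Psi\in\cF,\ u\in\R^d .
\end{equation}
Choose a finite subset of $\cJ$ that spans $\operatorname{span}\cJ$. Subtracting a small multiple of its sum from $J$ leaves an element of $\cK$. Thus $J=\sum_kc_kJ_k$, where all $c_k>0$ and the matrices $J_k=D\hat\Psi_k(u_k)$ span $\operatorname{span}\cJ$. The averages
\[
\tilde J_k=\frac12\int_{-1}^1D\hat\Psi_k(u_k+s\varepsilon\eta)\,ds
\]
lie in $\operatorname{span}\cJ$ and tend to $J_k$ as $\varepsilon\to0$. The map $(a_k)\mapsto\sum_ka_k\tilde J_k$ is then a small perturbation of a surjection onto $\operatorname{span}\cJ$. So $J=\sum_k\tilde c_k\tilde J_k$ with $\tilde c_k\to c_k$, and $\tilde c_k>0$ for small $\varepsilon$.

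The vector $\tilde J_k\eta$ is the difference quotient in \eqref{eq:sec} for $\hat\Psi_k$ at $u_k$. It is an average of the corresponding quotients for $\Psi_k$ over a compact set of base points $u$. By Carath\'eodory's theorem it is a finite convex combination of them. This proves the claim.

\emph{Step 2: the graph.} Choose one $\varepsilon$ that works for every $t$ and every edge $\{i,j\}$ of $L_t$, with $J=J_{ij}$ and $\eta=(V_t)_i-(V_t)_j$. List all the resulting terms \eqref{eq:sec} as $(c_k,\Psi_k,u_k)$, $k=1,\dots,N$. Let $\Omega=(\mathbb Z/2K\mathbb Z)^N$, and set
\[
\bar z_{(i,\omega)}=\sum_{k=1}^N|\omega_k|\,u_k,
\]
where $|\omega_k|$ is the distance from $0$ on the cycle. If term $k$ belongs to the edge $\{i,j\}$ of $L_t$, then in network $t$ we join each $(i,\omega)$ to $(j,\omega+e_k)$ and to $(j,\omega-e_k)$. These edges have weight $c_k/2$ and flux $\Psi_k$. No pair of nodes is joined twice.

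Along the two such edges at $(i,\omega)$, the differences of $\bar Z$ are $\sigma_1u_k$ and $\sigma_2u_k$, with $\sigma_1,\sigma_2\in\{\pm1\}$. By oddness, their contribution to $m_i\Delta_t(\bar Z\pm\varepsilon V_t)_{(i,\omega)}$ is
\[
\frac{c_k(\sigma_1+\sigma_2)}4\bigl[\Psi_k(u_k+\varepsilon\eta)+\Psi_k(u_k-\varepsilon\eta)\bigr]
\ \pm\ \frac{c_k}2\bigl[\Psi_k(u_k+\varepsilon\eta)-\Psi_k(u_k-\varepsilon\eta)\bigr].
\]
The same formula holds at $(j,\omega)$ with $-\eta$ in place of $\eta$. After division by the vertex weights, the second summands add up to $\pm\varepsilon L_tV_t$, and the first summands define $E_t$.

The entries of $E_t$ are bounded independently of $K$. Also, $\sigma_1+\sigma_2=0$ unless $\omega_k\in\{0,K\}$. Hence $E_t$ vanishes outside a fraction at most $N/K$ of $\Omega$, and $\|E_t\|_2\to0$.
\end{proof}

Apply the lemma to a single $L$ and $V$. The states $\bar Z\pm\varepsilon V$ are equilibria for two inputs whose difference is $2\varepsilon(V+LV)$. This has two consequences.
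\begin{itemize}
\item[(L1)] If $\Lip_p(\cF)\le C<\infty$, then $\|V\|_p\le C\|V+LV\|_p$ for every linear network $L$ and every $V$.
\item[(L2)] If equilibria are unique on networks with unit vertex weights, then $I+L$ is invertible for every linear network with unit vertex weights.
\end{itemize}

For points $p_i$ and a matrix $B$, write $Bp$ for the state $(Bp_i)_i$.

\begin{lemma}[Realization]\label{lem:real}
Let finitely many invertible matrices $B_t$ and matrices $M_t\in\cC$ be given. There are points $p_i$ as in Lemma~\ref{lem:dil} and linear networks $L_t$ with unit vertex weights such that $L_t(B_tp)=M_tB_t^{-\top}p$.
\end{lemma}

\begin{proof}
Write $M_t=\sum_kJ_{tk}S_{tk}$. Apply Lemma~\ref{lem:dil} to all the matrices $B_t^{-1}S_{tk}B_t^{-\top}$ at once, obtaining weights $c^{tk}_{ij}$. Give $L_t$ the edge matrices $\sum_kc^{tk}_{ij}J_{tk}$. Then
\[
(L_t(B_tp))_i=\sum_kJ_{tk}B_t\sum_jc^{tk}_{ij}(p_i-p_j)=\sum_kJ_{tk}S_{tk}B_t^{-\top}p_i .\qedhere
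\]
\end{proof}

For any matrix $B$, these points give $\|Bp\|_2=\|B\|_F$ and $\|Bp\|_\infty\le2\sqrt d\,\|B\|_F$. Since $\|V\|_2^2\le\|V\|_1\|V\|_\infty$, we also have
\begin{equation}\label{eq:norms}
\frac{\|B\|_F}{2\sqrt d}\le\|Bp\|_q\le2\sqrt d\,\|B\|_F\qquad(1\le q\le\infty).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stab}}

Maximizing over $y$ shows that the matrix inequality in \eqref{eq:lmi} is equivalent to
\begin{equation}\label{eq:quad}
2\ip v{\chi(y-v)}+|v|^2-C^2|y|^2\le0\qquad\text{for all }v,y\in\R^d .
\end{equation}

\emph{Upper bound.} Suppose that $\chi\in\cM(\cF)$ satisfies \eqref{eq:quad}. Apply it at each node, sum with weights $m_i$, and use \eqref{eq:tel}. This gives $\|V\|_2\le C\|Y\|_2$.

\emph{Lower bound.} Suppose that $\Lip_2(\cF)\le C<\infty$. Lemma~\ref{lem:real} and (L1) give $\|B\|_F\le C\|B+MB^{-\top}\|_F$ for all invertible $B$ and all $M\in\cC$. With $\Sigma=BB^\top$, this reads
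\begin{equation}\label{eq:key}
\tr\Sigma\le C^2\tr\bigl((\Sigma+M)\Sigma^{-1}(\Sigma+M)^\top\bigr)\qquad(\Sigma\succ0,\ M\in\cC).
\end{equation}
Consider the convex cone
\[
\mathcal D=\Bigl\{(N-\Sigma,\ \tr\Sigma-C^2\tr\Gamma):\ \begin{pmatrix}\Sigma&N^\top\\N&\Gamma\end{pmatrix}\succ0\Bigr\}\subset\R^{d\times d}\times\R .
\]
The Schur complement gives $\Gamma\succ N\Sigma^{-1}N^\top$. By \eqref{eq:key}, $\mathcal D$ is therefore disjoint from $\cC\times[0,\infty)$. By (F1), there is a nonzero functional $(M,s)\mapsto2\tr(\chi M)+\lambda s$ that is $\le0$ on $\mathcal D$ and $\ge0$ on $\cC\times[0,\infty)$.

The second property gives $\lambda\ge0$ and, by \eqref{eq:dual}, $\chi\in\cM(\cF)$. The first extends by continuity to $\Sigma=vv^\top$, $N=yv^\top$, $\Gamma=yy^\top$, and gives
\[
2\ip v{\chi(y-v)}+\lambda(|v|^2-C^2|y|^2)\le0\qquad\text{for all }v,y .
\]
If $\lambda=0$, this forces $\chi=0$, which is excluded. Hence $\chi/\lambda$ satisfies \eqref{eq:quad}, and \eqref{eq:lmi} follows.

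\emph{Remaining claims.} A matrix that is feasible in \eqref{eq:lmi} is positive. Conversely, a positive $\chi\in\cM(\cF)$ can be scaled so that $\chi+\chi^\top\succeq2I$, and it is then feasible with $C=\|\chi\|$. For such $\chi$, the map $Z\mapsto\chi(Z+\Delta(Z)/\mu)$ is strongly monotone for the weighted inner product, by \eqref{eq:tel}. So (F2) gives existence and uniqueness.

Finally, suppose that $\Lip_q(\cF)<\infty$. Lemma~\ref{lem:real}, (L1) and \eqref{eq:norms} give \eqref{eq:key} with $C=4d\,\Lip_q(\cF)$. The argument above then yields $\Lip_2(\cF)\le C$. \qed

\subsection{Proof of Theorem~\ref{thm:uniq}}

\emph{Necessity.} Take a maximal chain of subspaces invariant under all of $\cJ$. In an adapted basis, every $J\in\cJ$ is block lower triangular, and for each $b$ the diagonal blocks $J^{(b)}$ have no common invariant subspace other than $0$ and the whole block. Passing to the limit in the mollification shows that $\Psi^b$ depends only on $u^1,\dots,u^b$.

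Fix $b$. We claim that no sum $\sum_kJ_k^{(b)}S_k$, with $J_k\in\cK^\circ$ and $S_k\succ0$, equals $-BB^\top$ for an invertible $B$. Suppose otherwise. Apply Lemma~\ref{lem:dil}, in the dimension of block $b$, to the matrices $B^{-1}S_kB^{-\top}$. Let $L$ be the linear network with unit vertex weights and edge matrices $\sum_kc^k_{ij}J_k$. The operator $I+L$ is block triangular, and its $b$-th diagonal block sends the nonzero state $Bp$ to
\[
\Bigl(B+\sum_kJ_k^{(b)}S_kB^{-\top}\Bigr)p=0 .
\]
So $I+L$ is singular, which contradicts (L2).

By the claim and (F1), there is $\chi_b\ne0$ such that $M\mapsto\tr(\chi_bM)$ is $\le0$ on symmetric negative definite matrices and $\ge0$ on all the sums above. That is,
\[
\chi_b+\chi_b^\top\succeq0,\qquad \chi_bJ^{(b)}+(\chi_bJ^{(b)})^\top\succeq0\quad(J\in\cJ).
\]
If $H+H^\top\succeq0$, then $\ker H=\ker H^\top$. Indeed, a vector $w$ in either kernel has $\ip w{(H+H^\top)w}=0$, so $(H+H^\top)w=0$. We apply this twice. If $\chi_bw=0$, then $\chi_b^\top w=0$, so $(\chi_bJ^{(b)})^\top w=0$, so $\chi_bJ^{(b)}w=0$. Thus $\ker\chi_b$ is a proper subspace invariant under every $J^{(b)}$, and it must be $0$.

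The second inequality shows that $\phi^b_\Psi=\chi_b\Psi^b$ is monotone in $u^b$, which proves \eqref{eq:casc}. If $P$ is the change of basis, then $P^\top\mathrm{diag}(\chi_1,0,\dots,0)P$ is a nonzero element of $\cM(\cF)$.

\emph{Sufficiency.} Let $Z,Z'$ be equilibria for the same input, and put $V=Z-Z'$. Suppose that they agree in all blocks before $b$. Identity \eqref{eq:tel}, applied to block $b$, gives
\[
\sum_im_i\ip{v_i^b}{\chi_bv_i^b}+\frac1\mu\sum_{i<j}A_{ij}\ip{v_i^b-v_j^b}{\phi^b_{\Psi_{ij}}(z_i-z_j)-\phi^b_{\Psi_{ij}}(z_i'-z_j')}=0 .
\]
Every term is nonnegative, so every term vanishes. If $\chi_b$ is positive, then $V^b=0$. If the maps $\phi^b_\Psi$ are strictly monotone, then $v^b_i=v^b_j$ on every edge. In that case $\Delta(Z)^b=\Delta(Z')^b$, and \eqref{eq:layer} gives $V^b=0$ again. Induction on $b$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}

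\emph{Upper bound.} Let $\chi\in\cM(\cF)$ be symmetric with $I\preceq\chi\preceq C^2I$. By \eqref{eq:tel} and Cauchy--Schwarz, every layer is nonexpansive for the norm $\|\chi^{1/2}V\|_2$. So is every stack, and this norm lies between $\|V\|_2$ and $C\|V\|_2$.

\emph{Lower bound.} Suppose that $\Lip_{\deep}(\cF)\le C<\infty$. By Theorem~\ref{thm:stab}, every layer has a well-defined solution map. We first prove that
\begin{equation}\label{eq:deepkey}
\tr\Sigma\le C^2\tr\Sigma'\qquad\text{whenever }\Sigma,\Sigma'\succ0\text{ and }\Sigma'-\Sigma=M+M^\top\text{ with }M\in\cC .
\end{equation}
Fix an integer $T$. Put $B_0=\Sigma^{1/2}$ and $B_{t+1}=B_t+T^{-1}MB_t^{-\top}$ for $0\le t<T$. The matrices $\Sigma_t=B_tB_t^\top$ satisfy
\[
\Sigma_{t+1}=\Sigma_t+T^{-1}(M+M^\top)+T^{-2}M\Sigma_t^{-1}M^\top .
\]
By induction, $\Sigma_t\succeq(1-t/T)\Sigma+(t/T)\Sigma'$. Hence each $B_t$ is invertible, $\|\Sigma_t^{-1}\|$ is bounded independently of $t$ and $T$, and $\Sigma_T=\Sigma'+O(1/T)$.

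Lemma~\ref{lem:real} gives linear networks with $(I+L_t)(B_tp)=B_{t+1}p$ for $0\le t<T$. Lift them by Lemma~\ref{lem:lift}, and put $Z_t^\pm=\bar Z\pm\varepsilon B_tp$ for $0\le t\le T$. The solution map $\mathcal R_t$ of the $t$-th lifted network satisfies
\[
\mathcal R_t(Z^\pm_{t+1}+E_t)=Z^\pm_t .
\]
Each composition $\mathcal R_0\circ\dots\circ\mathcal R_t$ is $C$-Lipschitz. By telescoping, $\mathcal R_0\circ\dots\circ\mathcal R_{T-1}$ sends $Z_T^\pm$ to within $C\sum_t\|E_t\|_2$ of $Z_0^\pm$. Therefore
\[
2\varepsilon\|B_0\|_F\le2\varepsilon C\|B_T\|_F+2C\sum_t\|E_t\|_2 .
\]
Let $K\to\infty$, divide by $2\varepsilon$, and then let $T\to\infty$. This proves \eqref{eq:deepkey}.

By \eqref{eq:deepkey}, the convex cones
\[
\{(\Sigma'-\Sigma,\ \tr\Sigma-C^2\tr\Sigma'):\Sigma,\Sigma'\succ0\}\quad\text{and}\quad\{M+M^\top:M\in\cC\}\times(0,\infty)
\]
are disjoint. Separate them by a nonzero functional $(S,s)\mapsto\tr(\chi S)+\lambda s$ with $\chi$ symmetric. Nonnegativity on the second cone gives $\lambda\ge0$ and $\chi\in\cM(\cF)$. Nonpositivity on the first gives $\lambda I\preceq\chi\preceq\lambda C^2I$. Thus $\lambda>0$, and $\chi/\lambda$ is the required matrix. \qed

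\subsection{Proof of Theorem~\ref{thm:node}}

Finiteness of $\Lip_\infty$ does not depend on the basis.

\emph{Sufficiency.} Take two solutions, with $V=Z-Z'$ and $Y=X-X'$. Choose a node $i$ and a channel $c$ that maximize $|v_{i,c}|$. After exchanging the solutions if necessary, $v_{i,c}\ge0$. Then $z_{i,c}-z_{j,c}\ge z'_{i,c}-z'_{j,c}$ for all $j$, so condition 2 gives $(\chi(y_i-v_i))_c\ge0$. Hence
\[
(\chi y_i)_c\ge(\chi v_i)_c\ge\Bigl(\chi_{cc}-\sum_{c'\ne c}|\chi_{cc'}|\Bigr)v_{i,c}.
\]
By condition 1, this bounds $\|V\|_\infty$ by a multiple of $\|Y\|_\infty$ that depends only on $\chi$.

\emph{Necessity.} Let $C=\Lip_\infty(\cF)<\infty$, and fix $J_0\in\cK^\circ$.

\emph{Step 1: $J_0$ is invertible.} Theorem~\ref{thm:stab} gives a positive $\chi_0\in\cM(\cF)$. Suppose that $J_0w=0$ with $w\ne0$. The linear functional $J\mapsto\ip w{\chi_0Jw}$ is nonnegative on $\cK$ and vanishes at a relative interior point, so it vanishes on $\cK$. By semidefiniteness, $(\chi_0J+J^\top\chi_0^\top)w=0$ for all $J\in\cJ$.

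For a mollified flux, put $\phi=\chi_0\hat\Psi$ and $g=\ip w\phi$. The two identities say that $\partial_wg=0$ and $\partial_w\phi=-\nabla g$. Hence $\phi(u+sw)=\phi(u)-s\nabla g(u)$, and
\[
D\phi(u+sw)=D\phi(u)-s\nabla^2g(u).
\]
The symmetric part of the left side is positive semidefinite for every $s\in\R$, so $\nabla^2g=0$. Since $g$ is odd, it is linear. Removing the mollification shows that $\ip{\chi_0^\top w}{\Psi(\cdot)}$ is linear for all $\Psi\in\cF$, contrary to Assumption~\ref{as:nl}. We may therefore set $\chi=J_0^{-1}$.

\emph{Step 2: an invariant body.} Call $a\in\R^d$ \emph{attained} if it is an entry of a state $V$ with $\|V+LV\|_\infty<1$ for some linear network $L$. Let $Q$ be the closure of the set of attained vectors. It is symmetric about $0$ and contains the unit ball. By (L1), it lies in the ball of radius $C$.

Let $J_1,J_2\in\cK^\circ$ with $J_1+J_2=J_0$. We claim that for all small $s\ge0$,
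\begin{equation}\label{eq:inv}
(sI+J_0)^{-1}(sy+J_1a+J_2b)\in Q\qquad(a,b\in Q,\ |y|\le1).
\end{equation}
By continuity, we may assume that $s>0$, $|y|<1$, and $a,b$ are attained. Take the disjoint union of linear networks attaining $a$ and $b$. Add a node of weight $\delta s$, joined to the two attaining nodes by the matrices $\delta J_1$ and $\delta J_2$. Give it the value in \eqref{eq:inv}. At the new node, $V+LV$ equals $y$. At the old nodes it changes by $O(\delta)$. For small $\delta>0$ the new value is therefore attained, which proves the claim.

Taking $s=0$ and $J_1=tJ_0$ with $0<t<1$ shows that $Q$ is convex.

\emph{Step 3: the channels decouple.} Let $J\in\cK^\circ$. For small $t>0$, we may take $s=0$, $J_2=tJ$ and $J_1=J_0-tJ$ in \eqref{eq:inv}. This gives $a+t\chi J(b-a)\in Q$. Let $a$ be a regular boundary point of $Q$ with outer normal $q$. Then $\ip{(\chi J)^\top q}{b-a}\le0$ for all $b\in Q$. By regularity, $(\chi J)^\top q$ is a nonnegative multiple of $q$. By continuity, this holds for all $J\in\cK$.

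Since $Q$ is bounded, (F3) implies that these normals span $\R^d$. Choose $d$ independent ones and use the functionals $\ip q\cdot$ as coordinates, conjugating $\chi$ and $\cJ$ accordingly. Every $\chi J$ is now diagonal and nonnegative. Removing the mollification gives condition 2.

\emph{Step 4: diagonal dominance.} Suppose that the diagonal entries $c\ne c'$ of $\chi J$ agree for every $J\in\cJ$. For a mollified flux, the first is a function of $u_c$ and the second of $u_{c'}$, so both are constant. Then $(\chi\Psi)_c$ is linear for every $\Psi\in\cF$, contrary to Assumption~\ref{as:nl}. Hence the only common eigenvectors of the diagonal matrices $\chi J$ are the coordinate directions. By Step 3 and (F3), $Q$ is a box. Rescale the coordinates so that $Q=[-1,1]^d$. This preserves condition 2.

Now take $a=b$ and $J_1=J_2=J_0/2$ in \eqref{eq:inv}, which gives $a+s\chi(y-a)+O(s^2)\in Q$. If $a\in Q$ has $a_c=1$, it follows that $(\chi a)_c\ge(\chi y)_c$ for all $y$ in a neighborhood of $0$. As $\chi$ is invertible, $(\chi a)_c>0$. Choosing $a_{c'}=-\operatorname{sign}\chi_{cc'}$ for $c'\ne c$ gives condition 1. \qed

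\subsection{Proofs for Section~\ref{sec:cons}}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Let $\mathcal E(V)=\sum_{i<j}A_{ij}|v_i-v_j|^2$, so that $\mathcal E(V)\le\lambda_{\max}\sum_im_i|v_i|^2$. Grouping by edges and using Cauchy--Schwarz gives, for every state $U$,
\[
\sum_im_i\ip{u_i}{\Delta(Z)_i-\Delta(Z')_i}\le\kappa\,\mathcal E(U)^{1/2}\mathcal E(Z-Z')^{1/2}.
\]
Thus $\Delta$ is $\kappa\lambda_{\max}$-Lipschitz for $\|\cdot\|_2$. The map $G(Z)=\chi(Z-X+\Delta(Z)/\mu)$ is then $\beta$-Lipschitz, and it is $\alpha$-strongly monotone by \eqref{eq:tel}. So $Z\mapsto Z-\tau G(Z)$ multiplies squared distances by at most $1-2\tau\alpha+\tau^2\beta^2$. Take $\tau=\alpha/\beta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tie}]
Let $w_k^\top$ be the rows of $W_1$ and $b_k$ the columns of $W_2$. Then
\[
D\Psi(u)=\sum_k\tanh'(\ip{w_k}u)\,b_kw_k^\top .
\]
For each $k$, choose $u$ orthogonal to $w_k$ and to no other row. Then $D\Psi(su)\to b_kw_k^\top$ as $s\to\infty$. Hence $\chi\in\cM(\cF)$ if and only if $\ip\eta{\chi b_k}\ip{w_k}\eta\ge0$ for all $k$ and $\eta$. Equivalently,
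\begin{equation}\label{eq:tie}
\chi b_k=\lambda_kw_k\quad\text{for some }\lambda_k\ge0\qquad(1\le k\le h).
\end{equation}
Part 1 now follows from Theorems~\ref{thm:stab} and~\ref{thm:deep}.

For part 2, write $w_{d+1}=\sum_{k\le d}\beta_kw_k$ and $w_{d+2}=\sum_{k\le d}\beta_k'w_k$. All these coefficients are nonzero by hypothesis. For almost every $W_2$, the vectors $b_1,\dots,b_d$ form a basis, and the expansions $b_{d+1}=\sum_{k\le d}\alpha_kb_k$ and $b_{d+2}=\sum_{k\le d}\alpha'_kb_k$ satisfy
\[
\alpha_k\ne0\quad(k\le d),\qquad \frac{\alpha_1'\beta_1}{\alpha_1\beta_1'}\ne\frac{\alpha_2'\beta_2}{\alpha_2\beta_2'} .
\]
Condition \eqref{eq:tie} gives $\alpha_k\lambda_k=\lambda_{d+1}\beta_k$ and $\alpha'_k\lambda_k=\lambda_{d+2}\beta'_k$ for $k\le d$. Therefore $\lambda_{d+2}=\lambda_{d+1}\alpha_k'\beta_k/(\alpha_k\beta_k')$ for $k=1,2$, which forces $\lambda_{d+1}=0$. Then $\lambda_1=\dots=\lambda_d=0$ and $\chi=0$. So $\cM(\cF)=\{0\}$, and Theorem~\ref{thm:uniq} gives two distinct equilibria.

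For part 3, an equilibrium exists by Brouwer's theorem, because $\Psi$ is bounded. Consider a network on $n'\le n$ nodes. Let $U$ have as its columns the standard basis of $\R^{n'd}$, followed by the vectors $(e_i-e_j)\otimes w_k$ for $i<j$ and $k\le h$. Define $U'$ in the same way with $b_k$ in place of $w_k$. Since $\tanh$ is nondecreasing, the difference of two equilibria lies in the kernel of $U'DU^\top$ for some nonnegative diagonal matrix $D$. The entries of $D$ on the standard basis columns are the vertex weights. By the Cauchy--Binet formula,
\[
\det(U'DU^\top)=\sum_{|S|=n'd}\det(U'_S)\det(U_S)\prod_{l\in S}D_{ll}.
\]
The matrices $U$ and $U'$ do not depend on the weights, and they coincide when $W_2=W_1^\top$. There are finitely many pairs $(n',S)$. So for $W_2$ near $W_1^\top$, $\det U'_S$ has the sign of $\det U_S$ whenever the latter is nonzero. Every term of the sum is then nonnegative, and the term for the standard basis is positive. The kernel is therefore trivial.
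\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dignn}]
Let $g(r)=\tanh t$, where $t=1/(r+\epsilon)$. Since $rt<1$,
\[
(rg(r))'=\tanh t-\frac{rt^2}{\cosh^2t}\ge\tanh t-\frac t{\cosh^2t}>0 .
\]
Hence $\Theta^\top\Theta\Psi$ is the gradient of the convex function $u\mapsto\int_0^{|\Theta u|}rg(r)\,dr$. Thus $\Theta^\top\Theta\in\cM(\cF)$, and Theorems~\ref{thm:stab} and~\ref{thm:deep} give the first two claims.

For $q\ne0$, the function $\ip q{\Psi(\cdot)}$ is bounded and not identically zero, so Assumption~\ref{as:nl} holds. In the coordinates $\Theta u$, the Jacobians at radius $r>0$ are $g(r)I+rg'(r)ee^\top$ with $|e|=1$. They have positive trace, and $g'(r)\ne0$, so they span all symmetric matrices. If $\Lip_\infty(\cF)$ were finite, Theorem~\ref{thm:node} would place all Jacobians in a space of dimension $d$. For $d\ge2$ this is impossible, since $d(d+1)/2>d$.
\end{proof}

\end{document}
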